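# AN INERTIAL SUBGRADIENT PROJECTION ALGORITHM FOR NON-CONVEX SPLIT FEASIBILITY PROBLEMS WITH REGULARLY INVEX VIOLATION

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Chen, Chen and Yin for inertial S-subgradient projections covers only constraint sets that are in fact convex. In this paper, convergence is proved for a class of non-convex sets. The maximal constraint violation is assumed to be regularly invex near its initial sublevel set, and this set is assumed bounded and free of infeasible stationary points. The class includes problems with a bounded solution set that become convex under an unknown $C^{1,1}$ diffeomorphism of the space. The algorithm starts at rest, treats only the more violated constraint, and uses small, slowly decreasing relaxation parameters. For arbitrary inertial parameters in $[0,\sigma]$, $\sigma<1$, the whole sequence converges to a solution, without a summability condition or an error bound. Violation $\varepsilon$ is reached in $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ steps. A restart rule removes the need to know any constant of the problem.

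**Keywords:** non-convex split feasibility problem, inertial technique, subgradient projection, hidden convexity, invexity.

**MSC2020:** 47J25, 49J52, 90C26.

## 1. Introduction

Let $c:\mathbb R^n\to\mathbb R$ and $q:\mathbb R^m\to\mathbb R$ be locally Lipschitz, and let $A$ be an $m\times n$ matrix. Our subject is the split feasibility problem (SFP)

$$\text{find } x\in C_0=\{c\le0\}\ \text{ such that }\ Ax\in Q_0=\{q\le 0\}. \tag{1}$$

Its solution set $\Gamma$ is assumed non-empty.

The convex SFP goes back to Censor and Elfving [5], and its standard solver is Byrne's CQ algorithm [4]. Yang [23] replaced the two sets by half-spaces $C_0^k$ and $Q_0^k$, obtained by linearizing $c$ at $x_k$ and $q$ at $Ax_k$:

$$x_{k+1}=P_{C_0^k}\big(x_k-\varsigma_kA^T(I-P_{Q_0^k})Ax_k\big). \tag{2}$$

López et al. [17] chose $\varsigma_k$ in the manner of Polyak [20], which avoids $\|A\|$. Guo [14] admitted certain non-convex functions by means of S-subgradients.

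Chen, Chen and Yin [6] combined these ideas with the inertia of Alvarez and Attouch [1]. With $P^\mu_H=I+\frac\mu2(P_H-I)$, their algorithm can be written as

$$y_k=x_k+\sigma_k(x_k-x_{k-1}),\qquad x_{k+1}=P^{\mu_k}_{C_0^k}\,P^{\lambda_k}_{A^{-1}Q_0^k}\,y_k, \tag{3}$$

where $\lambda_k,\mu_k\in(0,2)$ and $0\le\sigma_k\le\sigma<1$. Their Theorem 3.1 asserts convergence to a point of $\Gamma$ when $c$ and $q$ are S-subdifferentiable and

$$\textstyle\sum_k\sigma_k\|x_k-x_{k-1}\|^2<\infty. \tag{4}$$

S-subdifferentiability, however, forces $C_0$ and $Q_0$ to be convex (Lemma 2.1). In that situation it is known how to trade (4) for restrictions on the parameters [1, 2, 18]. For non-convex sets the half-spaces may cut off every solution, and these arguments fail.

The closest non-convex results are the following.

- Gibali, Sabach and Voldman [13] obtain convergence to critical points of non-convex SFP models, using projections onto the sets themselves.
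- Polyak's method converges locally for weakly convex functions that are sharp [9]. Bounded subgradient sequences of definable functions converge for steps of order $1/k$ [16].
- Under *hidden convexity*, that is, convexity after an unknown change of variables, Fatkhullin et al. [10, 11] prove the complexity $\tilde O(\varepsilon^{-3})$ for non-smooth weakly convex problems. This is the best dimension-free bound known to us for a general change of variables.
- If the change of variables induces a Hessian metric, the subgradient method is a perturbed mirror descent [12], and the convex order can be recovered [3].

**Question:** Can inertial subgradient projections converge on non-convex sets, at nearly the convex rate, without sharpness, definability or a Hessian structure?

We answer this affirmatively under assumptions (A1)–(A3) of Section 3. They ask that the violation be *regularly invex* near its initial sublevel set, and that this set be bounded and contain no infeasible stationary point. Regular invexity covers convexity in any $C^{1,1}$ chart and geodesic convexity for any smooth metric. The algorithm knows neither the chart nor the metric.

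Theorem 3.1 gives convergence of the whole sequence, turns (4) into a conclusion, and proves the complexity $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ with no explicit dependence on the dimension. In such bounds the power $\varepsilon^{-2}$ cannot be lowered even for convex problems [19]. Thus the exponent $3$ improves to $2$ for feasibility problems with a $C^{1,1}$ change of variables and exact subgradients. The results of [10, 11] do not need the change of variables to be differentiable, so they are not contained in ours.

Two changes to (3) are essential: only the more violated constraint is treated, and the relaxation is small. Example 3.2 shows that neither change can simply be omitted. For the problems of [6], boundedness is not needed (Remark 3.1).

The main idea is that non-convexity enters the Fejér inequality only through a line integral along the trajectory. We bound this integral by the squared oscillations of the trajectory at all time scales, instead of by its length. Four tools are borrowed:

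- Young's refinement of Riemann sums [24];
- comparison with earlier iterates, as in Shamir and Zhang [21];
- the inertial weights of Attouch and Cabot [2];
- the finite length of self-contracted curves [8, 22].

## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $\partial F$ for the Clarke subdifferential of a locally Lipschitz function $F$ [7]. The set $\partial F(x)$ is the convex hull of the limits of gradients at nearby points. The map $\partial F$ is locally bounded and has closed graph. A point $x$ is *stationary* if $0\in\partial F(x)$.

**Definition 2.1** ([14]). *Let $S\supseteq C_0$ be closed and convex, let $r_c>0$, and put $\hat c=c+\frac{r_c}2d_S^2$. A vector $u$ is an S-subgradient of $c$ at $x$ if $\hat c(y)\ge\hat c(x)+\langle u,y-x\rangle$ for all $y$. The function $c$ is S-subdifferentiable if it has an S-subgradient at every point.*

**Lemma 2.1.** *One has $C_0=\{\hat c\le0\}$. If $c$ is S-subdifferentiable, then $\hat c$ and $C_0$ are convex.*

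*Proof.* We have $\hat c\ge c$, with equality on $S\supseteq C_0$. In the S-subdifferentiable case, $\hat c$ is a supremum of affine functions. □

The next notion is Hanson's invexity [15], with a regularity requirement on the kernel.

**Definition 2.2.** *A locally Lipschitz function $F$ is $\kappa$-invex on a convex set $U$ if for every $p\in U$ there is a map $R_p:U\to\mathbb R^n$ with $R_p(p)=0$ such that, for all $x,x'\in U$ and $\xi\in\partial F(x)$,*

$$\|R_p(x)-R_p(x')\|\le\kappa\max\{\|x-p\|,\|x'-p\|\}\,\|x-x'\|, \tag{5}$$

$$F(x)-F(p)\le\langle\xi,\,x-p+R_p(x)\rangle. \tag{6}$$

*It is regularly invex at $\bar x$ if it is $\kappa$-invex on a ball around $\bar x$ for some $\kappa\ge0$.*

By (5), $\|R_p(x)\|\le\kappa\|x-p\|^2$. Convex functions are $0$-invex.

**Lemma 2.2.** *$F$ is regularly invex at $\bar x$ in each of the following cases.*

(a) *Near $\bar x$, $F=h\circ\Phi$ with $h$ convex and $\Phi$ a diffeomorphism with Lipschitz derivative.*

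(b) *Near $\bar x$, $F$ is geodesically convex for some smooth Riemannian metric.*

(c) *Near $\bar x$, $F+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\ge0$, and $\bar x$ is not stationary.*

*Proof.* Since $R_p$ is continuous, it suffices to check (6) at points where $F$ is differentiable, with $\xi=\nabla F(x)$.

(a) Put $R_p(x)=\Phi'(x)^{-1}(\Phi(x)-\Phi(p))-(x-p)$. Then (6) is the gradient inequality for $h$. Moreover, $R_p(x)-R_p(x')$ equals

$$[\Phi'(x)^{-1}-\Phi'(x')^{-1}](\Phi(x')-\Phi(p))+\Phi'(x)^{-1}[\Phi(x)-\Phi(x')-\Phi'(x)(x-x')].$$

This is $O(\|x-x'\|\,\|x'-p\|+\|x-x'\|^2)$, which gives (5).

(b) Put $R_p(x)=-\exp_x^{-1}(p)-(x-p)$. Convexity along the geodesic from $x$ to $p$ gives (6). The map is smooth in $(x,p)$, and it vanishes together with its $x$-derivative when $x=p$. Hence this derivative is $O(\|x-p\|)$, which gives (5).

(c) By separation and the closed graph property, there is a vector $e$ with $\langle\xi,e\rangle\ge1$ for all $\xi\in\partial F(x)$ and all $x$ near $\bar x$. Take $R_p(x)=\frac\ell2\|x-p\|^2e$. □

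Let $z:[0,T]\to\mathbb R^n$ be a Lipschitz path with $T>0$. The *cells of level* $l\ge0$ are the intervals $[(i-1)2^{-l}T,\,i2^{-l}T)$, $1\le i\le2^l$. Put

$$\operatorname{osc}(J)=\operatorname{diam}z(J),\qquad \Sigma(J)=\sum_{\text{cells }J'\subseteq J}\operatorname{osc}(J')^2,\qquad \Sigma_l=\sum_{J\text{ of level }l}\Sigma(J).$$

Thus $\Sigma_l-\Sigma_{l+1}$ is the sum of $\operatorname{osc}(J)^2$ over the cells of level $l$. If $z$ has speed at most $G$, then $\Sigma_l\le2^{1-l}G^2T^2$.

**Lemma 2.3** (after [24]). *Let $[s,t]$ lie in the closure of a cell $J$, and let $z([s,t])\subseteq U\cap B(p,\varrho)$. If $R_p(p)=0$ and (5) holds, then*

$$\Big|\int_s^t\langle R_p(z),dz\rangle\Big|\le\kappa\|z(s)-p\|^2\|z(t)-z(s)\|+\kappa\varrho\,\Sigma(J). \tag{7}$$

*Proof.* Partition $[s,t]$ by the endpoints of the cells of level $l$, and form the left Riemann sum. At the level of $J$ this sum is $\langle R_p(z(s)),z(t)-z(s)\rangle$.

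In passing from level $l$ to level $l+1$, each cell $J'\subseteq J$ of level $l$ inserts at most one point $t_1$, between two neighbours $t_0<t_2$ in the closure of $J'$. The sum changes by
$$\langle R_p(z(t_1))-R_p(z(t_0)),\,z(t_2)-z(t_1)\rangle,$$
which has modulus at most $\kappa\varrho\operatorname{osc}(J')^2$. The sums converge to the integral. □

**Lemma 2.4** ([22]). *For every finite dimensional normed space there is a constant $K$ with the following property. If $\|u_{j+1}-u_i\|\le\|u_j-u_i\|$ for $0\le j<i\le N$, then $\sum_j\|u_{j+1}-u_j\|\le K\operatorname{diam}\{u_0,\dots,u_N\}$.*

**Lemma 2.5.** *There is a constant $K_n$, depending only on $n$, with the following property. Let $u_0,\dots,u_N\in\mathbb R^n$ and $\omega_j\ge0$ satisfy $\|u_{j+1}-u_i\|\le\|u_j-u_i\|+\omega_j$ for $j<i$. Then*
$$\sum_j\|u_{j+1}-u_j\|\le K_n\Big(\|u_0-u_N\|+\sum_j\omega_j\Big).$$

*Proof.* Give $\mathbb R^n\times\mathbb R$ the norm $\|x\|+|s|$. The points $(u_j,\sum_{i<j}\omega_i)$ satisfy the hypothesis of Lemma 2.4. Their diameter is at most twice the distance between the first and the last point. □

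## 3. Split Feasibility Problem with Non-convex Sets

### 3.1. Notions and assumptions

Define $\hat c$ and $\hat q$ as in Definition 2.1. Taking $S$ to be the whole space, so that $\hat c=c$ and $\hat q=q$, is allowed. The *violation* is

$$F(x)=\max\{\hat c(x),\hat q(Ax)\},\qquad\text{so that}\qquad\Gamma=\{F\le0\}.$$

Fix $x_0\notin\Gamma$ and put $X_0=\{F\le F(x_0)\}$. We assume:

- **(A1)** $X_0$ is bounded.
- **(A2)** $X_0\setminus\Gamma$ contains no stationary point of $F$.
- **(A3)** $F$ is regularly invex at every point of $X_0$.

For weakly convex $F$ satisfying (A2), Lemma 2.2(c) shows that (A3) has to be checked only at stationary points in $\Gamma$.

**Example 3.1.** Let $c=h_1\circ\Phi$ and $q\circ A=h_2\circ\Phi$, where $h_1,h_2$ are convex and $\Phi$ is a diffeomorphism of $\mathbb R^n$ with locally Lipschitz derivative. Take $\hat c=c$ and $\hat q=q$. If $\Gamma$ is bounded, then (A1)–(A3) hold for every $x_0$. Indeed, $\max\{h_1,h_2\}$ then has compact sublevel sets, its stationary points are minimizers, and Lemma 2.2(a) applies.

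For instance, take $c(s,t)=|t-s^2|$, $A(s,t)=s$, and any convex $q$ with $Q_0=[-1,1]$. Here $\Phi(s,t)=(s,t-s^2)$ and $\Gamma$ is an arc of a parabola. By Lemma 2.1, no choice of $S$ brings this problem under [6]. If $q$ vanishes to infinite order at $\pm1$, there is no Hölder error bound either.

**Lemma 3.1.** *Under (A1)–(A3) there are constants $0<\rho\le D$ and $G$ such that, with $X=X_0+B(0,\rho)$:*

(a) *$F$ is $(1/\rho)$-invex on $B(o,\rho)$ for every $o\in X_0$;*

(b) *$F(x)\le D\|\xi\|$ and $\|\xi\|\le G$ for all $x\in X$ and $\xi\in\partial F(x)$.*

*For any such constants we also have:*

(c) *if $o\in X_0$, $\varepsilon>0$, $F(o)\le\varepsilon$ and $0<r\le\rho$, then some $p\in B(o,r)$ satisfies $F(p)\le\varepsilon-\varepsilon r/(2D)$.*

*Proof.* Compactness of $X_0$ and (A3) give (a) for all small $\rho$.

The stationary points with $F\ge F(x_0)$ form a closed set disjoint from $X_0$. So for small $\rho$ the compact set $X$ has no stationary point outside $\Gamma$. Local boundedness of $\partial F$ gives $G$. If $\|x-\tau\|\le\rho$ for some $\tau\in\Gamma$, then (6) gives $F(x)\le2\rho\|\xi\|$. On the compact set $\{x\in X:d_\Gamma(x)\ge\rho\}$, the subgradients are bounded away from zero. This proves (b).

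For (c), let $p$ minimize $F+\frac{\varepsilon}{2D}\|\cdot-o\|$ on $B(o,r)$. If $\|p-o\|=r$, comparison with the value at $o$ gives the claim. Otherwise some $\xi\in\partial F(p)$ has $\|\xi\|\le\varepsilon/(2D)$. Then $F(p)\le\varepsilon/2$ by (b), which suffices since $r\le D$. □

### 3.2. Convergence analysis

Fix $\bar\mu\in(0,2)$ and any sequence $\{\sigma_k\}\subset[0,\sigma]$, where $\sigma<1$. Set $x_{-1}=x_0$, $j_0=1$ and $\varepsilon_j=2^{1-j}F(x_0)$. Write $F_k=F(x_k)$.

If $F_k\le0$, stop. Otherwise choose $\xi_k\in\partial F(x_k)$, let $H_k=\{u:F_k+\langle\xi_k,u-x_k\rangle\le0\}$, and compute

$$\begin{cases}y_k=x_k+\sigma_k(x_k-x_{k-1}),\\[2pt] x_{k+1}=P^{\mu_k}_{H_k}y_k,\qquad \mu_k=\bar\mu/j_k^2,\\[2pt] j_{k+1}=j_k+1\ \text{ if }F_{k+1}\le\varepsilon_{j_k+1},\qquad j_{k+1}=j_k\ \text{ otherwise.}\end{cases} \tag{8}$$

If $\xi_k=0$, put $x_{k+1}=y_k$. This cannot happen when $x_k\in X$.

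When $\hat c$ and $\hat q$ are Clarke regular, one may take $\xi_k\in\partial\hat c(x_k)$ or $\xi_k\in A^T\partial\hat q(Ax_k)$, according to which constraint is more violated. Then (8) is (3) for $\hat c$ and $\hat q$, with the relaxation parameter of the other constraint set to zero.

The steps with $j_k=j$ form *stage* $j$. Let $N_j$ be the first index with $j_k=j$, and put

$$u_j=x_{N_j},\qquad d_j=\max_{N_j\le k\le N_{j+1}}\|x_k-u_j\|.$$

If the algorithm stops at $x_k$, put $u_j=x_k$ and $d_j=0$ for all $j\ge j_k$. In every case $F(u_j)\le\varepsilon_j$.

**Theorem 3.1.** *Assume (A1)–(A3), take $\rho,D,G$ as in Lemma 3.1, and put $M=\log_2(2GD/F(x_0))\ge1$. There are $\gamma,K_\sigma>0$, depending only on $\sigma$, such that the following holds whenever*

$$\bar\mu\le\frac{\gamma\rho}{DM^2}. \tag{9}$$

(i) *The iterates of (8) stay in $X$, and $\sum_k\|x_{k+1}-x_k\|^2<\infty$. Stage $j$ has at most $K_\sigma G^2D^2j^2/(\bar\mu\varepsilon_j^2)$ steps. For $0<\varepsilon<F(x_0)$, there is an iterate with $F(x_k)\le\varepsilon$ and*

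$$k\le\frac{2K_\sigma}{\bar\mu}\,\frac{G^2D^2}{\varepsilon^2}\,\log_2^2\frac{2F(x_0)}{\varepsilon}. \tag{10}$$

(ii) *One has $\sum_jd_j\le B_0$, where $B_0<\infty$ does not depend on $\bar\mu$, $\{\sigma_k\}$ or $\{\xi_k\}$. The algorithm stops at a point of $\Gamma$, or the whole sequence $\{x_k\}$ converges to a point of $\Gamma$.*

The proof uses three lemmas. Below, $\lesssim$ denotes an inequality up to a factor that depends only on $\sigma$.

Put $\beta=1/(1-\sigma)$ and $v_k=x_k-x_{k-1}$. We take $\gamma\le\beta^{-2}$, so that $\bar\mu\le\beta^{-2}$. The iteration reads

$$v_{k+1}=\sigma_kv_k+w_k,\qquad w_k=-\alpha_k\xi_k,\qquad\alpha_k=\frac{\mu_k}2\,\frac{(F_k+\sigma_k\langle\xi_k,v_k\rangle)_+}{\|\xi_k\|^2},$$

with $\alpha_k=0$ if $\xi_k=0$. Define

$$\beta_k=1+\sigma_k+\sigma_k\sigma_{k+1}+\cdots\in[1,\beta],\qquad z_k=x_k+(\beta_k-1)v_k,\qquad e_k=\beta(\|v_k\|+\|w_k\|).$$

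Since $\beta_k=1+\sigma_k\beta_{k+1}$, we have $z_{k+1}=x_k+\beta_{k+1}v_{k+1}=z_k-\beta_{k+1}\alpha_k\xi_k$. Therefore

$$\|v_{k+1}\|,\ \ \|z_k-x_k\|,\ \ \|z_{k+1}-x_k\|,\ \ \|z_{k+1}-x_{k+1}\|,\ \ \|z_{k+1}-z_k\|\ \le\ e_k. \tag{11}$$

**Lemma 3.2.** (a) *If $x_0,\dots,x_k\in X$ and $F_k>0$, then $e_k\lesssim D\mu_k$ and $F_k\le2Ge_k/\mu_k$.*

(b) *For $a\le b$, $\ \sum_{k=a}^{b-1}e_k^2\lesssim\|v_a\|^2+\mu_a\sum_{k=a}^{b-1}\alpha_kF_k$.*

*Proof.* (a) For $i\le k$, Lemma 3.1(b) gives $\|w_i\|\le\frac{\mu_i}2(D+\|v_i\|)$. Since $v_0=0$ and $\mu_i\le1-\sigma$, induction gives $\|v_i\|\le D$ and $\|w_i\|\le D\mu_i$.

The counter grows by at most one per step, so $\mu_i\le(1+k-i)^2\mu_k$. Hence $\|v_k\|\le D\sum_{i<k}\sigma^{k-1-i}\mu_i\lesssim D\mu_k$. Finally,
$$F_k=\|\xi_k\|\,d_{H_k}(x_k)\le G\big(2\|w_k\|/\mu_k+\|v_k\|\big)\le 2Ge_k/\mu_k .$$

(b) All sums run over $a\le k<b$. From $\|v_{k+1}\|^2\le\sigma\|v_k\|^2+\beta\|w_k\|^2$ we get
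$$\sum\|v_k\|^2\le\beta\|v_a\|^2+\beta^2\sum\|w_k\|^2.$$
The formula for $\alpha_k$ gives $\|w_k\|^2\le\frac{\mu_a}2(\alpha_kF_k+\|w_k\|\|v_k\|)$. As $\mu_a\beta^2\le1$, it follows that
$$\sum\|w_k\|^2\le\frac{\mu_a}2\sum\alpha_kF_k+\frac12\sum\|w_k\|^2+\frac14\|v_a\|^2.$$
The two displays prove (b). □

For $a<b$, let $z:[0,T]\to\mathbb R^n$ be the polygonal path through $z_{a+1},\dots,z_b$. It goes from $z_k$ to $z_{k+1}$ with velocity $-\xi_k$, during a half-open time interval $I_k$ of length $\beta_{k+1}\alpha_k$.

On $I_k$, put $f(t)=F_k$ and let the measure $\nu$ have density $e_k\|\xi_k\|$. Set $V=\sum_{k=a}^{b-1}e_k^2$. By (11), $\nu([0,T])\le V$.

**Lemma 3.3.** *Let $T>0$. Let $F$ be $\kappa$-invex on a convex set $U$ that contains the path and $x_a,\dots,x_{b-1}$, with $\kappa\operatorname{diam}U\le1/64$. Then, for $p\in U$ and $0\le s\le t\le T$,*

$$\tfrac12\|z(t)-p\|^2+\int_s^t(f-F(p))\le\tfrac12\|z(s)-p\|^2+2\nu([s,t])-\int_s^t\langle R_p(z),dz\rangle. \tag{12}$$

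*If moreover $F_k\ge F_a-\Delta$ for $a<k<b$, then for every $l\ge0$*

$$\Sigma_l-\Sigma_{l+1}\le16\cdot2^{-l}T\Delta+400\,(V+\kappa^2\Sigma_{l+1}^2). \tag{13}$$

*Proof.* On $I_k$, the derivative of $\frac12\|z-p\|^2$ equals

$$-\langle\xi_k,x_k-p+R_p(x_k)\rangle+\langle\xi_k,x_k-z+R_p(x_k)-R_p(z)\rangle-\langle R_p(z),\dot z\rangle.$$

By (6), the first term is at most $F(p)-F_k$. The second is at most $2e_k\|\xi_k\|$, because $R_p$ is $1$-Lipschitz on $U$. Integration gives (12).

Now fix $l$ and put $h=2^{-l}T$. Let $J_1,\dots,J_{2^l}$ be the cells of level $l$. Let $f_i$ be the minimum of $f$ on $J_i$, attained at $s_i\in J_i\cap I_{k_i}$. Also put $J_0=\emptyset$, $s_0=0$, $k_0=a$ and $f_0=F_a$. In all cases $f_i=F(x_{k_i})$ and $\|z(s_i)-x_{k_i}\|\le e_{k_i}$.

For $0\le i<2^l$, let
$$\varrho_i=\max\{\|z(t)-x_{k_i}\|:\ s_i\le t\le(i+1)h\}.$$
Let $Y_i$ be the sum of $\Sigma(J)$ over the at most four cells $J\subseteq J_i\cup J_{i+1}$ of level $l+1$. Then $\sum_iY_i\le2\Sigma_{l+1}$.

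Use (12) with $p=x_{k_i}$ and $s=s_i$, and apply (7) on each of these cells. The line integral has modulus at most
$$8\kappa\varrho_i^3+\kappa\varrho_iY_i\le\tfrac14\varrho_i^2+2\kappa^2Y_i^2.$$
Hence, for $s_i\le t\le(i+1)h$,

$$\tfrac12\|z(t)-x_{k_i}\|^2+\int_{s_i}^t(f-f_i)\le\tfrac14\varrho_i^2+\eta_i,\qquad\eta_i:=\tfrac12e_{k_i}^2+2\nu(J_i\cup J_{i+1})+2\kappa^2Y_i^2.$$

If $f_i\ge f_{i+1}$, the integral is at least $-h(f_i-f_{i+1})$. Maximizing over $t$ gives $\frac14\varrho_i^2\le h(f_i-f_{i+1})+\eta_i$.

If $f_i<f_{i+1}$, the integral is non-negative, so $\frac14\varrho_i^2\le\eta_i$. The choice $t=(i+1)h$ then gives $h(f_{i+1}-f_i)\le2\eta_i$.

Since $\operatorname{osc}(J_{i+1})\le2\varrho_i$, both cases yield

$$\operatorname{osc}(J_{i+1})^2\le16h(f_i-f_{i+1})+48\eta_i. \tag{14}$$

Suppose that $i\ge1$ and $J_i\cup J_{i+1}\subseteq I_{k_i}$. Then $f_i=f_{i+1}$ and $\operatorname{osc}(J_{i+1})^2\le\nu(J_{i+1})$. So (14) holds with the term $\frac12e_{k_i}^2$ deleted from $\eta_i$.

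For every other $i\ge1$, an endpoint of $I_{k_i}$ is interior to $J_i\cup J_{i+1}$. Each $e_k^2$ therefore survives at most four times. After the deletions, $\sum_i\eta_i\le6V+8\kappa^2\Sigma_{l+1}^2$. Summing (14) and using $f_0-f_{2^l}\le\Delta$ gives (13). □

From now on, $\kappa=1/\rho$ and $r=10^{-6}\rho$. The next lemma replaces Fejér monotonicity.

**Lemma 3.4.** *Assume (9), with $\gamma$ small enough in terms of $\sigma$. Let $a<b$, $j=j_a$ and $x_0,\dots,x_a\in X$. Suppose that $\varepsilon$, $\Delta$ and $p\in B(x_a,r)$ satisfy*

$$\varepsilon\le\varepsilon_j,\qquad\varepsilon-\Delta\ge\varepsilon_j/2,\qquad\Delta\ge r\varepsilon_j/(8D),$$

$$F_a\le\varepsilon,\qquad F_k>\varepsilon-\Delta\ \ (a<k<b),\qquad F(p)\le\varepsilon-\tfrac32\Delta.$$

*Then*

$$\|x_b-p\|\le\|x_a-p\|\big(1+\kappa\|x_b-x_a\|\big)+rj^{-3/2}, \tag{15}$$

$$\|x_b-x_a\|\le3r,\qquad V\le r^2/j^2,\qquad b-a\lesssim G^2Dr/(\mu_a\varepsilon_j^2). \tag{16}$$

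*Proof.* The steps $a\le k<b$ belong to stage $j$, so they share one value $\mu_k=\mu$. Put

$$L=Mj,\qquad E=\int_0^T(f-F(p)),\qquad\bar V=L^{-2}E+L^{-4}r^2.$$

By (9), $D\mu\le10^6\gamma r/L^2$. Also $GD/\varepsilon_j=2^{M+j-2}\le2^L$. We prove the assertions, together with $E\le2r^2$, by induction on $b$.

*Step 1: preliminary bounds.* By the induction hypothesis, $x_a,\dots,x_{b-1}\in B(x_a,3r)\subseteq X$. For small $\gamma$, Lemma 3.2(a) gives

$$e_k\le r/(100L^2)\qquad(a\le k<b). \tag{17}$$

So the path lies in $U=B(x_a,4r)$, where $F$ is $\kappa$-invex because $x_a\in X_0$. If $b=a+1$, then $E=0$. Otherwise, by (6), the last step adds at most $2e_{b-1}\|x_{b-1}-p\|\le r^2$ to $E$. In both cases $E\le4r^2$.

For $a<k<b$ we have $F_k-F(p)\ge\Delta/2$. We also have
$$F_k\le(F_k-F(p))+\varepsilon_j\le(24D/r)(F_k-F(p)).$$
Consequently $T\Delta\le2E$ and $\sum_{a<k<b}\alpha_kF_k\le24DE/r$. Apply Lemma 3.2(b) from the index $a+1$, and use $\|v_{a+1}\|\le e_a\lesssim D\mu$. This gives

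$$V\lesssim D^2\mu^2+D\mu E/r. \tag{18}$$

For small $\gamma$, it follows that $V\le\bar V/100$.

*Step 2: the oscillations.* Let $T>0$ and $l_0=\lfloor16L\rfloor\ge15L$. We claim that

$$\Sigma_l\le2\cdot10^4\,(2^{-l}E+L\bar V)\qquad(0\le l\le l_0). \tag{19}$$

We have $G^2T^2\le16E(Gr/\Delta)^2\le2^{2L+10}E$. Hence $\Sigma_{l_0}\le2^{11-13L}E\le4^{-L}E\le\bar V$, and (19) holds for $l=l_0$.

Suppose that (19) holds at all levels $i$ with $l<i\le l_0$. Since $E\le4r^2$, $L^2\bar V\le5r^2$ and $\kappa r=10^{-6}$, these levels satisfy
$$\kappa^2\Sigma_i^2\le10\,(2\cdot10^4\kappa r)^2(2^{-i}E+\bar V)\le2^{-i}E+\bar V.$$
Then (13) gives $\Sigma_i-\Sigma_{i+1}\le800(2^{-i}E+\bar V)$ for $l\le i<l_0$. Summing, we get
$$\Sigma_l\le1600\cdot2^{-l}E+(12800L+1)\bar V.$$
This proves (19) by downward induction. In particular, $\Sigma_0\le2\cdot10^4(2E+r^2L^{-3})$.

*Step 3: the Fejér inequality.* Apply (12) on $[0,T]$, and (7) with $\varrho=5r$. The error terms satisfy
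$$2V+5\kappa r\Sigma_0\le0.22\,E+0.12\,r^2L^{-3}.$$
Therefore

$$\|z_b-p\|^2+E\le\|z_{a+1}-p\|^2\big(1+2\kappa\|z_b-z_{a+1}\|\big)+\tfrac14r^2L^{-3}. \tag{20}$$

This inequality is trivial when $T=0$.

By (11) and (17), both $\|z_{a+1}-x_a\|$ and $\|z_b-x_b\|$ are at most $r/(100L^2)$. Thus the right side of (20) is less than $2r^2$. This gives $E\le2r^2$ and $\|x_b-x_a\|\le3r$, and hence $V\le\bar V/100\le r^2/j^2$. Taking square roots in (20), we obtain
$$\|z_b-p\|\le\|z_{a+1}-p\|(1+\kappa\|z_b-z_{a+1}\|)+\tfrac12rL^{-3/2}.$$
Replacing $z_{a+1}$ and $z_b$ by $x_a$ and $x_b$ costs at most $3r/(100L^2)$. This proves (15).

*Step 4: the number of steps.* For $a<k<b$, Lemma 3.2(a) gives $e_k\ge\mu\varepsilon_j/(4G)$. By (18), $E\le 2r^2$ and $D\mu\le r$, we have $V\lesssim Dr\mu$. Hence $b-a-1\lesssim G^2Dr/(\mu\varepsilon_j^2)$. The last quantity is at least $G^2D^2/\varepsilon_j^2\ge1$, so (16) follows. □

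*Proof of Theorem 3.1.* (i) Suppose that stage $j$ begins and that $x_0,\dots,x_{N_j}\in X$. Put $N=\lceil3D/r\rceil$ and $\Delta=\varepsilon_j/(2N)$. Then
$$r\varepsilon_j/(8D)\le\Delta\le r\varepsilon_j/(6D).$$

Start with $a=N_j$ and $\varepsilon=\varepsilon_j$. Since $\varepsilon\ge\varepsilon_j/2$, Lemma 3.1(c) provides $p\in B(x_a,r)$ with $F(p)\le\varepsilon-\frac32\Delta$. By Lemma 3.4 there is a first index $b>a$ with $F_b\le\varepsilon-\Delta$. The iterates up to $x_b$ lie in $X$, and (16) holds.

If $F_b\le\varepsilon_j/2$, the stage ends. Otherwise repeat the argument with $b$ and $\varepsilon-\Delta$ in place of $a$ and $\varepsilon$. The stage ends after at most $N\le4D/r$ rounds, so (16) gives the stated bound on its length. By induction on $j$, all iterates lie in $X$, and
$$\sum_k\|v_{k+1}\|^2\le\sum_ke_k^2\le Nr^2\sum_jj^{-2}<\infty.$$
Adding the lengths of the stages $j\le\lceil\log_2(F(x_0)/\varepsilon)\rceil$ gives (10).

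(ii) Apply Lemma 3.4 with $a=N_j$, $\varepsilon=\varepsilon_j$ and $\Delta=\varepsilon_j/2$. For every $p\in B(u_j,r)$ with $F(p)\le\varepsilon_{j+2}$, and for $N_j\le k\le N_{j+1}$, we get

$$\|x_k-p\|\le\|u_j-p\|(1+\kappa\|x_k-u_j\|)+rj^{-3/2}\le2\|u_j-p\|+rj^{-3/2}. \tag{21}$$

After a stop, this holds trivially with $u_j$ in place of $x_k$.

Let $\delta=\min\{r/8,\ \rho/(16K_n)\}$. By (A1), $\sup\{d_\Gamma(x):F(x)\le\varepsilon_j\}\to0$ as $j\to\infty$. So there is an index $i$, independent of $\bar\mu$, $\{\sigma_k\}$ and $\{\xi_k\}$, for which some $\tau\in\Gamma$ satisfies
$$\|u_i-\tau\|+r\sum_{j\ge i}j^{-3/2}\le\delta.$$
Write $\ell_j=\|u_{j+1}-u_j\|$. We show by induction on $s\ge i$ that

$$\|u_s-\tau\|\le2\delta,\qquad\sum_{i\le j<s}\ell_j\le2K_n\delta. \tag{22}$$

This is clear for $s=i$. Let $s>i$, and assume (22) for smaller indices. By (21), $\|u_s-\tau\|\le5\delta$. So the list $u_i,\dots,u_s,\tau$ has diameter at most $8\delta\le r$.

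Let $i\le j<s$. Every point $p$ that comes after $u_{j+1}$ in the list has $F(p)\le\varepsilon_{j+2}$. Hence (21) gives
$$\|u_{j+1}-p\|\le\|u_j-p\|+\omega_j,\qquad\omega_j:=8\kappa\delta\ell_j+rj^{-3/2}.$$
The same inequality is trivial for $p=u_{j+1}$. Thus Lemma 2.5 applies to the list, with $\omega_s=0$.

Put $\Omega=\|u_i-\tau\|+\sum_{i\le j<s}\omega_j$. Lemma 2.5 gives $\sum_{i\le j<s}\ell_j\le K_n\Omega$. Therefore
$$\Omega\le\delta+8\kappa\delta K_n\Omega\le\delta+\Omega/2,$$
so $\Omega\le2\delta$. Since $\|u_s-\tau\|\le\Omega$, this proves (22).

For $j\ge i$ we may now take $p=u_{j+2}$ in (21). This gives $d_j\le3(\ell_j+\ell_{j+1})+rj^{-3/2}$. Consequently
$$\sum_jd_j\le i\operatorname{diam}X+12K_n\delta+\delta=:B_0.$$
If the algorithm does not stop, $\{x_k\}$ is therefore a Cauchy sequence. Its limit $x^*$ satisfies $F(x^*)=\lim_jF(u_j)\le0$, so $x^*\in\Gamma$. □

Condition (9) involves constants that may be unknown. Restarts remove this difficulty.

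**Corollary 3.1.** *Assume (A1)–(A3). For $i=1,2,\dots$ in turn, run (8) from $x_0$ with $\bar\mu=2^{-i}$. Abandon the run as soon as some stage $j$ has taken more than $4^{i+j}j^2$ steps, or the completed stages satisfy $d_1+\dots+d_j>i$. Then some run is never abandoned. That run stops at a point of $\Gamma$, or converges to a point of $\Gamma$ with*
$$\min_{l\le k}F(x_l)=O\big(\log k/\sqrt k\big).$$

*Proof.* By Theorem 3.1, neither test fires when $i$ is large. Consider a run that is not abandoned and does not stop. All its stages are finite and $\sum_jd_j\le i$. So it converges, and the limit lies in $\Gamma$.

If $N_j\le k<N_{j+1}$, then $k\le2\cdot4^{i+j}j^2$ and $\min_{l\le k}F(x_l)\le\varepsilon_j$. For $j\le\log_2k$ this gives the rate. For $j>\log_2k$ we have $\varepsilon_j\le 2F(x_0)/k$. □

**Remark 3.1.** For the S-subdifferentiable problems of [6], algorithm (8) converges without (A1), for all $\bar\mu$ below a threshold that depends only on $\sigma$. The argument is the standard one.

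Here $F$ is convex. For $\tau\in\Gamma$, the computation behind (12) gives
$$\tfrac12\|z_{k+1}-\tau\|^2+\alpha_kF_k\le\tfrac12\|z_k-\tau\|^2+2e_k^2.$$
For small $\bar\mu$, summation and Lemma 3.2(b) yield $\sum_ke_k^2<\infty$. Suppose the algorithm does not stop. Then $\|x_k-\tau\|$ converges for every $\tau\in\Gamma$, and $\{\xi_k\}$ is bounded. Since $F_k\le2\|\xi_k\|e_k/\mu_k$, every stage is finite. So a cluster point lies in $\Gamma$, and it is the limit.

**Example 3.2.** Let $n=m=1$, $A=1$, $\sigma_k=0$, $\hat c=c$ and $\hat q=q$. Both problems below satisfy (A1)–(A3) and have $\Gamma=\{0\}$.

(a) *The relaxation must be small in terms of the data.* Take $c(x)=|\operatorname{arsinh}x|$ and $q\equiv-1$. In the first stage,
$$x_{k+1}=x_k-\tfrac{\bar\mu}2\sqrt{1+x_k^2}\,\operatorname{arsinh}x_k.$$
If $\bar\mu\operatorname{arsinh}|x_0|\ge4$, then $|x_k|$ increases at every step.

(b) *Using both half-spaces can fail.* Take $c(x)=|x|$ and $q(y)=\min\{y,1-y/2\}$, so that $F(x)=|x|$. For $x_k>2/3$, the two linearized constraints are $u\le0$ and $u\ge2$. Let $x_0=1$ and $\lambda_k=\mu_k=\mu\in(0,1)$. Then (3) converges to $(4-2\mu)/(4-\mu)\notin\Gamma$, however small $\mu$ is.

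## 4. Conclusion

Under (A1)–(A3), inertial subgradient projections for the more violated constraint, started at rest and suitably under-relaxed, converge to a solution of a split feasibility problem whose sets need not be convex. Any inertial parameters bounded away from one are allowed, and the summability condition of [6] holds automatically. The dependence of the complexity on $\varepsilon$ matches the convex one up to a squared logarithm. We do not know whether this logarithm, or the boundedness assumption in the non-convex case, can be removed.

## REFERENCES

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9**(2001), 3–11.

[2] H. Attouch and A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184**(2020), 243–287.

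[3] A. Barakat et al., *Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback*, preprint, 2026.

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., **18**(2002), 441–453.

[5] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8**(1994), 221–239.

[6] J. Chen, K. Chen and T.-C. Yin, *S-subgradient projection algorithm with inertial technique for non-convex split feasibility problems*.

[7] F.H. Clarke, Optimization and Nonsmooth Analysis. Wiley, New York, **1983**.

[8] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., **25**(2015), 1211–1239.

[9] D. Davis, D. Drusvyatskiy, K. MacPhee and C. Paquette, *Subgradient methods for sharp weakly convex functions*, J. Optim. Theory Appl., **179**(2018), 962–982.

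[10] I. Fatkhullin, N. He and Y. Hu, *Stochastic optimization under hidden convexity*, arXiv:2401.00108.

[11] I. Fatkhullin, N. He, G. Lan and F. Wolf, *Global solutions to non-convex functional constrained problems with hidden convexity*, preprint, 2025.

[12] U. Ghai, Z. Lu and E. Hazan, *Non-convex online learning via algorithmic equivalence*, Adv. Neural Inf. Process. Syst., **35**(2022).

[13] A. Gibali, S. Sabach and S. Voldman, *Non-convex split feasibility problems: models, algorithms and theory*, Open J. Math. Optim., **1**(2020), Art. No. 1.

[14] Y. Guo, CQ Algorithms: Theory, Computations and Nonconvex Extensions. Master's Thesis, University of British Columbia, **2014**.

[15] M.A. Hanson, *On sufficiency of the Kuhn–Tucker conditions*, J. Math. Anal. Appl., **80**(1981), 545–550.

[16] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, preprint, 2025.

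[17] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl., **28**(2012), Art. ID 085004.

[18] J.J. Maulén, I. Fierro and J. Peypouquet, *Inertial Krasnoselskii–Mann iterations*, arXiv:2210.03791.

[19] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, New York, **1983**.

[20] B.T. Polyak, *Minimization of unsmooth functionals*, USSR Comput. Math. Math. Phys., **9**(1969), 14–29.

[21] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. 30th Int. Conf. Machine Learning, 2013, 71–79.

[22] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc., **96**(2017), 455–481.

[23] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl., **20**(2004), 1261–1266.

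[24] L.C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., **67**(1936), 251–282.
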